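# How Many Steps Does Flow Matching Need When Images Are Not Gaussian? The Spectral Ceiling of Multifractal Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Gaussian target with power spectrum $k^{-\beta}$, flow matching with $N$ uniform Euler steps reproduces frequencies up to about $N^{2/\beta}$. Natural images have such a spectrum, but their wavelet coefficients are heavy-tailed and dependent across scales. We determine the frequency-resolved Euler error for a standard model of these features: random wavelet cascades, with bounded multipliers whose logarithm has a log-concave density.

The Gaussian law fails for every such cascade. If $q$-th moments of the coefficients decay as $k^{-\zeta(q)}$, the ceiling is $N^{1/\zeta'(2)+o(1)}$, a strictly higher power than $N^{2/\beta}=N^{2/\zeta(2)}$. We also find the limiting shape of the whole roll-off. On a geometric grid, $\varepsilon^{-1}\operatorname{polylog}(K/\varepsilon)$ plain Euler steps reproduce every coefficient of an image of resolution $K$ to relative error $\varepsilon$, simultaneously and with high probability. Finally, for a much larger class of Gaussian scale mixtures, we bound the spectral overshoot by a quantity that depends only on the time grid. The proofs use no Lipschitz bound on the velocity. They trap the Euler iterates between two time-shifted copies of the exact trajectory.

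## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023) generates images with a few dozen solver steps. General theory asks for many more. For an image with $d\asymp K^2$ pixels, the total-variation guarantee for the deterministic first-order sampler needs $\tilde O(K^2)$ steps (Li et al., 2024). The optimal general-purpose sampler needs $\tilde O(K)$ (Chen et al., 2026; Xun & Price, 2026). Below these budgets, such bounds do not say which details of the image survive.

Anonymous (2027) answer this question for Gaussian targets. Each Fourier mode then follows its own linear ODE, and uniform Euler sampling has a *spectral ceiling* $k_c\propto N^{2/\beta}$. They apply the law to natural images through the measured exponent $\beta\approx2$. They also observe excess high-frequency power at large $N$ and attribute it to the learned velocity, because their exact Gaussian control never overshoots.

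Both conclusions rest on a Gaussian calculation. In images, however, most fine-scale power sits in a few large coefficients, which cluster in space and across scales (Wainwright et al., 2001). The velocity is then nonlinear and couples all frequencies. *What sets the ceiling for such data, and how many steps remove it?*

**Key insight.** For a Gaussian scale mixture, the flow multiplies each coefficient by a gain that depends on all the others. If the hidden log-variances attract one another, every gain increases with time and with every magnitude. An Euler step then errs mainly by running the exact trajectory on a slightly wrong clock. Clock errors add up without being amplified, and a clock error of $\varepsilon$ changes each coefficient by a factor of at most $e^{\varepsilon}$, however small that coefficient is.

**Summary of findings.**

1. **The spectrum does not determine the ceiling.** On uniform and shifted grids, the surviving fraction of a band's power is asymptotically the fraction carried by coefficients of scale above $1/N$. This gives a new ceiling exponent (Theorem 1).
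2. **Polylogarithmically many steps resolve every coefficient.** Only the time grid has to change (Theorem 2).
3. **The exact velocity barely overshoots on a fine geometric grid.** The bound holds in every direction and every dimension (Theorem 3).

## 2 Background

### 2.1 Flow Matching

Let $X\in\mathbb R^d$ be centered data and let $Z\sim\mathcal N(0,I)$ be independent of it. The interpolant $x_t=(1-t)Z+tX$ has velocity $(\mathbb E[X\mid x_t]-x_t)/(1-t)$. We use this exact velocity throughout. Put

$$\tau=\frac t{1-t},\qquad w=\frac{x_t}{1-t},\qquad m(\tau,w)=\mathbb E[X\mid \tau X+Z=w].$$

The sampling ODE becomes $dw/d\tau=m(\tau,w)$. Euler's method in $t$, on a grid $0=t_0<\dots<t_N=1$, is exactly

$$\hat w_0=Z,\qquad \hat w_{n+1}=\hat w_n+(\tau_{n+1}-\tau_n)\,m(\tau_n,\hat w_n),\qquad \hat X=m(\tau_M,\hat w_M), \tag{1}$$

where $M=N-1$. We write $X^\star$ for the output of the exact ODE started from the same $Z$. It has the law of $X$.

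The uniform grid with shift $s>0$ is $\tau_n=n/(s(N-n))$, and $s=1$ gives $t_n=n/N$. A geometric grid has $\tau_{n+1}=(1+\eta)\tau_n$ for $1\le n<M$.

The sampler commutes with orthogonal maps. We may therefore analyze it in a wavelet basis, although it never uses one.

### 2.2 Scale Mixtures and Cascades

A *Gaussian scale mixture* has coordinates $X_i=\sqrt{V_i}\,\xi_i$. Here $\xi\sim\mathcal N(0,I)$ is independent of the positive random vector $V$, and $P_i=\mathbb EV_i<\infty$.

Call the mixture *scale-attractive* if $\omega=\log V$ has a density $\pi$ such that

$$\pi(x)\,\pi(y)\le\pi\big(x\vee(y-c\mathbf 1)\big)\,\pi\big((x+c\mathbf 1)\wedge y\big)\qquad\text{for all }x,y\in\mathbb R^d,\ c\ge0. \tag{2}$$

The symbols $\vee,\wedge$ denote coordinatewise maximum and minimum. Condition (2) is translation submodularity of $-\log\pi$ (Murota, 2003). As we check in Appendix A.2, it holds whenever

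$$\pi(\omega)\propto\prod_i f_i(\omega_i)\prod_{i,j}f_{ij}(\omega_i-\omega_j) \tag{3}$$

with log-concave factors. For example, $\omega$ may be a Gaussian free field on any finite graph, which gives log-normal multifractal models.

**Cascades.** Take the complete 4-ary tree with levels $1,\dots,J$, and put $K=2^J$. Write $|v|$ for the level of a node, and $u\preceq v$ if $u$ equals $v$ or is an ancestor of it. Level $j$ corresponds to frequency $k=2^j$. A *cascade* is the scale mixture

$$X_v=\sqrt{V_v}\,\xi_v,\qquad V_v=\prod_{u\preceq v}W_u,$$

where the $W_u$ are independent copies of a multiplier $W$. We always assume that

$$a\le W\le b\ \text{ for constants } 0<a<b<\tfrac12,\quad\text{and}\quad \log W\text{ has a log-concave density.} \tag{4}$$

Such a cascade has the form (3). Models of this kind go back to Mandelbrot (1974), and were placed on wavelet trees by Arneodo et al. (1998) and Wainwright et al. (2001). An image has one tree per orientation. If these trees are independent, the sampler treats them separately.

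### 2.3 Power Spectrum and Spectral Ratio

For a cascade, $\mathbb E|X_v|^q$ is proportional to $k^{-\zeta(q)}$, where $\zeta(q)=-\log_2\mathbb EW^{q/2}$. The power spectrum is $P_v=k^{-\beta}$ with $\beta=\zeta(2)$.

For any nonzero vector $u$, such as a Fourier mode, the *spectral ratio* is

$$R(u)=\frac{\mathbb E|\langle u,\hat X\rangle|^2}{\mathbb E|\langle u,X\rangle|^2}.$$

For scale mixtures, (1) commutes with sign changes of the coordinates, so $\hat X$ has diagonal covariance. Hence $R(u)$ is the average of the ratios $\mathbb E\hat X_i^2/P_i$ with weights $|u_i|^2P_i$.

In a cascade these ratios depend only on the level $j$, and we call them $R_j$. For band-limited wavelets, the ratio at a Fourier mode $k$ is an average of $R_j$ over the levels with $2^j\asymp|k|$.

## 3 Frequency-Dependent Discretization Error

### 3.1 Flow Matching for Scale Mixtures

Put $\lambda=\log\tau$, $U_i=\tau^2V_i$ and $G_i=U_i/(1+U_i)$. Given $V$, the denoiser is a Wiener filter. Averaging over the posterior of $V$ gives

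$$m_i=\frac{g_i\,w_i}{\tau},\qquad g_i(\lambda,w)=\mathbb E[G_i\mid \tau X+Z=w]\in(0,1).$$

The exact flow and the Euler step are therefore

$$\frac{d}{d\lambda}\log|w_i|=g_i(\lambda,w),\qquad \hat w_{n+1,i}=\big(1+\delta_n\,g_i(\lambda_n,\hat w_n)\big)\hat w_{n,i}, \tag{5}$$

where $\delta_n=\tau_{n+1}/\tau_n-1$ for $1\le n<M$. For Gaussian data the gain $g_i$ does not depend on $w$. For a cascade it depends on every coordinate of $w$.

### 3.2 The Ceiling

Define the size-biased expectation $\tilde{\mathbb E}f(W)=\mathbb E[Wf(W)]/\mathbb EW$. Let $\varsigma^2>0$ be the variance of $\log W$ under it, and let

$$\beta_*=-\tilde{\mathbb E}\log_2W=2\zeta'(2).$$

Strict convexity of $x\log x$ gives $\beta_*<\beta$, and $b<1/2$ gives $\beta_*>1$. Let $\Phi$ be the standard normal distribution function.

**Theorem 1 (Multifractal Spectral Ceiling).** *Fix a multiplier satisfying (4) and a shift $s>0$. Run $N$ Euler steps on the uniform grid with shift $s$. As $N\to\infty$, uniformly over $1\le j\le J\le(\log N)^2$,*

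$$R_j=\frac{\mathbb E\big[V_v\mathbf 1\{V_v>N^{-2}\}\big]}{\mathbb EV_v}+O(\epsilon_N)=\Phi\!\left(\frac{2\log N-\beta_*\log k}{\varsigma\sqrt j}\right)+O(\epsilon_N), \tag{6}$$

*where $|v|=j$, $k=2^j$ and $\epsilon_N=\log\log N/\sqrt{\log N}$. If also $J\ge2\log_2N$, the first frequency at which the ratio falls below $1/e$ is*

$$k_c(N)=N^{2/\beta_*}\,e^{O(\sqrt{\log N})}. \tag{7}$$

All proofs are in Appendix A.

**Interpretation.** The Gaussian law places the ceiling where the *average* variance of a band falls to $N^{-2}$. In a cascade, the band's power is carried by rare coefficients of variance about $k^{-\beta_*}$, far above the average $k^{-\beta}$. The nonlinear denoiser keeps these coefficients. So at frequencies $N^{\gamma}$ with $2/\beta<\gamma<2/\beta_*$, the cascade retains asymptotically all of its power, while a Gaussian field with the same spectrum retains none.

Table 1: Exponents evaluated from the formulas above. The first row is the Gaussian case.

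| Multiplier | $\beta$ | Gaussian prediction $2/\beta$ | Ceiling exponent $2/\beta_*$ |
|---|---|---|---|
| $W=1/4$ | 2.00 | 1.00 | 1.00 |
| $W$ uniform on $[0.01,0.49]$ | 2.00 | 1.00 | 1.14 |
| $W$ log-uniform on $[10^{-6},0.49]$ | 4.74 | 0.42 | 0.81 |

As the lower endpoint in the last row tends to zero, the Gaussian prediction tends to $0$, while the true exponent stays above $0.8$.

### 3.3 Removing the Ceiling

**Theorem 2 (Every Coefficient in Polylogarithmically Many Steps).** *Given $0<a<b<1/2$, there is a constant $C$ with the following property. For every $K=2^J$ and $\varepsilon\in(0,1/2)$ there is a geometric grid with*

$$N\le C\,\varepsilon^{-1}\log^C(K/\varepsilon)$$

*steps such that, for every cascade satisfying (4):*

1. *With probability at least $1-\varepsilon$, we have $e^{-\varepsilon}\le\hat X_v/X^\star_v\le e^{\varepsilon}$ for all nodes $v$ simultaneously.*
2. *For every $u\ne0$, we have $|R(u)-1|\le\varepsilon$.*

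**Interpretation.** The error in each coefficient is measured against that coefficient's own value. This controls the finest and faintest details, which an unweighted Wasserstein bound can miss. The grid depends only on $a,b,K,\varepsilon$. Changing the grid thus raises the attainable resolution from a power of $N$ to $\exp(N^{c})$ for some $c>0$.

### 3.4 Overshoot

For an arbitrary grid with $N\ge2$, define

$$A=\sum_{n=1}^{M-1}\big(\delta_n-\log(1+\delta_n)\big).$$

**Theorem 3 (Overshoot Bound).** *For every scale-attractive mixture in any dimension, every coordinate $i$ and every $q\ge1$,*

$$\mathbb E|\hat X_i|^q\le e^{qA}\,\mathbb E|X_i|^q.$$

*In particular, $R(u)\le e^{2A}$ for every $u\ne0$.*

**Interpretation.** On a geometric grid with $\eta\le1$ we have $A\le\eta\log(\tau_M/\tau_1)$, so the possible overshoot vanishes as the grid is refined. On uniform grids $A$ is only bounded, but there Theorem 1 gives $R_j\le1+o(1)$ for cascades. In both settings, an overshoot that persists under refinement cannot be produced by the exact velocity. This extends the control experiment of Anonymous (2027) to dependent, heavy-tailed data.

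## 4 Practical Guidelines

For data described by these models, the theorems suggest three rules.

1. **Predict spectral loss from coefficient sizes.** The relevant statistic is the share of each band's power carried by coefficients of scale above $1/N$.
2. **Space the steps geometrically.** A fixed shift leaves the exponent in (7) unchanged.
3. **Test for overshoot on a geometric grid.** The threshold $e^{2A}$ is then close to one and can be computed from the grid alone.

## 5 Related Work

**Convergence bounds.** Li et al. (2024), Chen et al. (2026) and Xun & Price (2026) treat general targets and learned scores, with step counts polynomial in the dimension. Sharper results are known under regularity assumptions (Stéphanovitch, 2026) and for isotropic Gaussian mixtures (Li et al., 2025). These works bound a global distance between laws. We assume an exact velocity and bound the relative error of each coefficient, so the guarantees are of different kinds.

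**Spectral analyses.** The closest work is Anonymous (2027). Liu (2026), Becker et al. (2026) and Perbost et al. (2026) show how diffusion samplers avoid a polynomial dependence on the condition number of a Gaussian target. Hurault et al. (2026) derive small-step expansions of the error in the mean and covariance. We know of no earlier derivation of the ceiling, or of a polylogarithmic every-frequency guarantee, for a multifractal target.

**Multiscale image models.** Guth et al. (2022) reduce the step count by generating wavelet coefficients one scale at a time, with a proof for Gaussian fields. Theorem 2 concerns the unmodified sampler. The denoiser in §3.1 is the Bayes estimator for scale mixtures used by Portilla et al. (2003). That nonlinear shrinkage preserves large coefficients in bands whose average power is below the noise is classical (Donoho & Johnstone, 1994). Our contribution is to control the entire sampler, whose iterates do not have the law for which the denoiser was built.

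**Proof techniques.** We use Holley's inequality (Karlin & Rinott, 1980), comparison arguments for cooperative systems (Smith, 1995), and size-biasing of cascades (Kahane & Peyrière, 1976). Building barriers from shifted and slightly perturbed copies of a monotone solution is in the spirit of Fife & McLeod (1977).

## 6 Conclusion

For wavelet cascades, the spectral ceiling is set by the slope $\zeta'(2)$ of the moment exponents, which the power spectrum does not determine. A geometric grid removes the ceiling at polylogarithmic cost.

The results are theoretical and concern Euler's method. The error term in (6) decays slowly, so (6) is not a numerical prediction at $N=20$. We have not optimized the power of the logarithm in Theorem 2. For unbounded multipliers, including log-normal ones, we prove only the one-sided Theorem 3.

## A Proofs of Theorems 1–3

### A.1 Setup

Products, functions and inequalities of vectors are taken coordinatewise. Given $V$, the density of $\tau X+Z$ relative to $\mathcal N(0,I)$ is

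$$\prod_i L_i(U_i),\qquad L_i(z)=(1+z)^{-1/2}\exp\frac{z\,w_i^2}{2(1+z)}. \tag{8}$$

It follows that $g_i=O(\tau^2)$ on bounded sets of $(\tau,w)$, and that $|\partial_jg_i|=|w_j\operatorname{Cov}(G_i,G_j\mid w)|\le|w_j|g_i$. Thus $m$ is continuous and locally Lipschitz in $w$, including at $\tau=0$. Since $g\le1$, the solution started from $Z$ exists for all time. We denote it by $w(\lambda)$. By the marginal-preserving property of flow matching, $w(\lambda)$ has the law of $e^\lambda X+Z$.

The vector $y(\lambda)=e^{-\lambda}w(\lambda)$ has constant signs and nonincreasing magnitudes. Its limit is $X^\star$.

Define the log-gains $D$ and $\hat D$ by $w(\lambda)=Ze^{D(\lambda)}$ and $\hat w_n=Ze^{\hat D_n}$. Put $\hat g_n=g(\lambda_n,\hat w_n)$ and $h_n=\lambda_{n+1}-\lambda_n=\log(1+\delta_n)$. Then

$$D(-\infty)=0,\qquad D'(\lambda)=g(\lambda,w(\lambda)),\qquad \hat D_1=0,\qquad \hat X=\hat g_M\,Z\,e^{\hat D_M-\lambda_M}.$$

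By (5) and concavity of the logarithm,

$$h_n\hat g_n\le\hat D_{n+1}-\hat D_n\le\min(\delta_n\hat g_n,\ h_n). \tag{9}$$

### A.2 Step 1: Monotone Gains

First we check that (3) implies (2). Consider any one factor of (3). Its two arguments on the right of (2) lie between its two arguments on the left and have the same sum. Log-concavity gives the inequality for that factor.

**Lemma 1.** *For a scale-attractive mixture, each $g_i(\lambda,w)$ is nondecreasing in $\lambda$ and in every $|w_j|$. Consequently each $D_i$ is positive, increasing, convex and 1-Lipschitz.*

*Proof.* We use Holley's inequality for densities (Karlin & Rinott, 1980). It states that if probability densities on $\mathbb R^d$ satisfy $f'(x)f(y)\le f'(x\vee y)f(x\wedge y)$ for all $x,y$, then $\int\varphi f'\ge\int\varphi f$ for every bounded increasing $\varphi$.

The posterior density of $x=\log U$ is proportional to $\pi(x-2\lambda\mathbf 1)\prod_iL_i(e^{x_i})$. Compare the posteriors at $(\lambda',w')$ and $(\lambda,w)$, where $\lambda'\ge\lambda$ and $|w'|\ge|w|$. The prior factors satisfy Holley's condition by (2), with $c=2(\lambda'-\lambda)$. The likelihood factors satisfy it because $L_i'/L_i$, the ratio of (8) at $w'$ and at $w$, is nondecreasing. Take $\varphi=G_i$.

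Finally, $|w(\lambda)|$ increases with $\lambda$, so $D'$ is nondecreasing, with values in $(0,1)$. ∎

### A.3 Step 2: Local Error as Clock Error

**Lemma 2.** *Consider a scale-attractive mixture, and fix $Z$ and $1\le n<M$.*

1. *If $\mu\ge\lambda_n$ and $\hat D_n\le D(\mu)$, then $\hat D_{n+1}\le D(\mu+\delta_n)$.*
2. *Suppose that $h_n\le\eta$, $\mu+\eta\le\lambda_n$ and $D(\mu+\eta)\le\rho D(\mu)$, where $\rho\ge1$. If $\hat D_n\ge\rho D(\mu)$, then $\hat D_{n+1}\ge\rho D(\mu+h_n/\rho)$.*

*Proof.* In part 1, Lemma 1 gives $\hat g_n\le D'(\mu)$. By (9) and convexity,

$$\hat D_{n+1}\le D(\mu)+\delta_nD'(\mu)\le D(\mu+\delta_n).$$

In part 2 we have $\hat D_n\ge D(\mu+\eta)$, so Lemma 1 gives $\hat g_n\ge D'(\mu+\eta)$. Since $h_n/\rho\le\eta$, (9) and convexity give

$$\hat D_{n+1}\ge\rho D(\mu)+h_nD'(\mu+\eta)\ge\rho D(\mu+h_n/\rho).\qquad∎$$

**Proof of Theorem 3.** Start from $\hat D_1=0\le D(\lambda_1)$ and iterate part 1. This is allowed because $\delta_n\ge h_n$. We obtain $\hat D_M\le D(\lambda_+)$, where $\lambda_+=\lambda_M+A$. Lemma 1 then gives $\hat g_M\le D'(\lambda_+)$, so

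$$|\hat X|\le e^A\,D'(\lambda_+)\,|y(\lambda_+)|=e^A\,\big|m(e^{\lambda_+},w(\lambda_+))\big|. \tag{10}$$

The vector $m(e^{\lambda_+},w(\lambda_+))$ has the law of a conditional expectation of $X$. Jensen's inequality gives the moment bound, and §2.3 gives the bound on $R(u)$. ∎

To use part 2 we need an upper bound on $D'/D$. The next two steps supply it.

### A.4 Step 3: Subtrees Below the Noise

From now on the target is a cascade, and $\bar W=\mathbb EW$. Until §A.8, the constants $c,C,H_0$ and those in $O(\cdot)$ depend only on $a$ and $b$. Fix a parameter

$$H\ge\max\{H_0,\ J\log(2/a)\},$$

with $H_0$ large. The tree then has at most $e^H$ nodes, and $V_v\ge a^J\ge e^{-H}$. Put $q=\lceil\log_2H\rceil$ and

$$S_v(\xi)=\tfrac12\sum_{u\succeq v}\bar W^{|u|-|v|}(\xi_u^2-1).$$

Call a vector $\xi$ *regular* if the following two conditions hold.

- **(R1)** For all $v$, we have $\xi_v^2\le H^2$ and $|S_v(\xi)|\le H^2$.
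- **(R2)** If $J>q$, every node is within tree distance $2q$ of a node $u$ with $\xi_u^2\ge1$.

A standard Gaussian vector is irregular with probability at most $e^{-c_0H^2}$, for some $c_0=c_0(a,b)>0$. Indeed, the squared weights in $S_v$ sum to at most $\sum_{l\ge0}(4b^2)^l<\infty$, so Bernstein's inequality bounds each failure of (R1) by $2e^{-cH^2}$. If $J>q$, each ball of radius $2q$ contains at least $4^q\ge H^2$ nodes, so each failure of (R2) has probability at most $0.7^{H^2}$. Now take a union bound over the nodes.

Set $Q=2H^2/(1-4b^2)$.

**Lemma 3.** *Fix a node $v$. Suppose that $w_u^2=(1+r_u)\xi_u^2$ for all $u\succeq v$, where $\xi$ is regular and $0\le r_u\le b^{|u|-|v|}$. Then, for $0<z\le1/Q$ and $i\succeq v$,*

$$\mathbb E[G_i\mid U_v=z,\ w]=z\,\bar W^{|i|-|v|}\,e^{O(zQ)}.$$

*If $v$ is the root and $\tau^2\le1/Q$, then $g_i(\lambda,w)=\tau^2P_i\,e^{O(\tau^2Q)}$ for all $i$.*

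*Proof.* For $u\succeq v$ we have $w_u^2\le Q$ and

$$|S_u(w)|\le H^2+\tfrac12H^2\sum_{l\ge0}(4b^2)^l\le Q.$$

Let $\Lambda_u(z)$ be the likelihood of the subtree of $u$ given $U_u=z$. With $u'$ ranging over the children of $u$,

$$\Lambda_u(z)=L_u(z)\prod_{u'}\mathbb E\Lambda_{u'}(zW),\qquad S_u(w)=\tfrac12(w_u^2-1)+\bar W\sum_{u'}S_{u'}(w).$$

We prove by induction from the leaves that

$$|\log\Lambda_u(z)-zS_u(w)|\le\kappa z^2Q^2,\qquad \kappa=\frac2{1-4b^2}.$$

There are three sources of error.

- By (8), $\log L_u(z)$ differs from $z(w_u^2-1)/2$ by at most $z^2Q^2$.
- By induction, $\log\mathbb E\Lambda_{u'}(zW)$ differs from $\log\mathbb Ee^{zWS_{u'}(w)}$ by at most $\kappa b^2z^2Q^2$.
- By Hoeffding's lemma, the latter differs from $z\bar WS_{u'}(w)$ by at most $z^2Q^2/32$.

The total is at most $(1+4b^2\kappa+1/8)z^2Q^2\le\kappa z^2Q^2$, which closes the induction.

Condition now on $w$ and on the variances along the path down to $u$. The law of $W_{u'}$ is its prior tilted by $\Lambda_{u'}(U_uW_{u'})=e^{O(U_uQ)}$. Its conditional mean is therefore $\bar We^{O(U_uQ)}$. Along the path from $v$ to $i$ we have $U_u\le zb^{|u|-|v|}$, so these factors multiply to $e^{O(zQ)}$. Also $G_i=U_ie^{O(z)}$. This proves the first statement. For the second, apply the same tilting argument to the root's own multiplier. ∎

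### A.5 Step 4: Gains Cannot Grow Abruptly

**Lemma 4.** *There are a number $\Gamma\le H^C$ and an event $E$ of probability at least $1-e^{-cH^2}$ on which $Z$ is regular and*

$$D'(\lambda)\le\Gamma D(\lambda)\qquad\text{for all }|\lambda|\le2H.$$

The idea is that the data locate, to within $O(\log H)$ levels, the place where each branch sinks below the noise. Lemma 3 handles everything beneath that place.

*Proof.* At noise level $\tau=e^\lambda$, say that $U=\tau^2V$ *explains* $w$ if $V$ is a possible value of the cascade variances and $w/\sqrt{1+U}$ is regular. Call $w$ *good* at $\lambda$ if, under the posterior given $w$, the probability that $U$ does not explain $w$ is at most $e^{-c_0H^2/2}$.

For $w=\tau X+Z$, the vector $w/\sqrt{1+U}$ is standard Gaussian. By Markov's inequality, $w(\lambda)$ is therefore good with probability at least $1-e^{-c_0H^2/2}$. Let $E$ be the event that $Z$ is regular and $w(\lambda)$ is good at every integer $|\lambda|\le2H+3$. It has the stated probability.

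Work on $E$, and fix consecutive integers $\lambda,\lambda+1$ in this range. An *explanation* will mean an explanation of either $w(\lambda)$ or $w(\lambda+1)$, at the corresponding noise level. These two vectors differ coordinatewise by a factor of at most $e$.

*Any two explanations are comparable.* Let $U,U'$ be explanations, with data $w,w'$. Suppose $J>q$. Given $v$, choose a nearby node $u$ by applying (R2) to $w/\sqrt{1+U}$. Across an edge, $1+U$ changes by a factor of at most $1/a$. Using (R1) for $w'/\sqrt{1+U'}$, we get

$$1+U_v\le a^{-2q}w_u^2\le a^{-2q}e^2H^2(1+U'_u)\le B\,(1+U'_v), \tag{11}$$

where $B=e^2H^2a^{-4q}\le H^C$. If $J\le q$, the final inequality holds because $U_v/U_v'\le e^2a^{-q}$.

*Choosing a reference node.* Fix one explanation $U^\circ$ of $w(\lambda)$, and fix a node $i$. Variances decrease along the path from the root to $i$. Let $p\ge0$ be the number of nodes on this path with $U^\circ\ge2B$. Put $r=\lceil\log_2(3B^2Q)\rceil=O(\log H)$, and let $v$ be the node of the path at level $\min(|i|,\,p+r+1)$.

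Put $\vartheta=\min(1,e^{2\lambda})$. We claim that every explanation $U$ satisfies

$$H^{-C}\vartheta\le\min(1,U_v)\le e^2\vartheta,\qquad\text{and}\qquad U_v\le1/Q\ \text{ if }v\ne i. \tag{12}$$

If $p=0$, the first statement holds because $a^{r+1}e^{2\lambda}\le U_v\le e^{2\lambda+2}$. If $p\ge1$, then $\vartheta=1$, and (11) gives $U\ge1$ at level $p$ of the path. Hence $U_v\ge a^{r+1}$. Finally, if $v\ne i$, then (11) gives $U\le3B^2$ at level $p+1$, so $U_v\le3B^22^{-r}\le1/Q$.

*Estimating the gain.* Under either posterior, (12) holds except with probability $e^{-c_0H^2/2}$. If $v=i$, then $G_i$ is within a factor 2 of $\min(1,U_v)$.

If $v\ne i$, Lemma 3 applies at $v$ to both $w(\lambda)$ and $w(\lambda+1)$. Indeed, each has an explanation with $U_v\le1$, and we may take $r_u=U_u$. We then average the conclusion of Lemma 3 over $U_v$.

In both cases the exceptional probability is negligible compared with $H^{-C}\vartheta\bar W^{|i|-|v|}\ge e^{-CH}$. Hence both $D_i'(\lambda)$ and $D_i'(\lambda+1)$ are within a factor $H^C$ of $\vartheta\bar W^{|i|-|v|}$. It follows that $D'(\lambda+1)\le H^CD'(\lambda)$.

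For real $|\lambda|\le2H$, apply this twice and use that $D'$ is nondecreasing:

$$D'(\lambda)\le H^{C}D'(\lambda-1)\le H^C\int_{\lambda-1}^{\lambda}D'\le H^CD(\lambda).\qquad∎$$

### A.6 Step 5: Accumulated Error

**Lemma 5.** *There is $C_1=C_1(a,b)\ge1$ with the following property. Let $e^{-H}\le\eta\le H^{-C_1}$ and $\alpha=H^{C_1}\eta$. Suppose that an index $n_1\le M$ satisfies $\sqrt\eta\le\tau_{n_1}\le e^H$ and*

$$\tau_{n+1}-\tau_n\le\eta\max(\tau_n,\sqrt\eta)\qquad(0\le n<n_1). \tag{13}$$

*Then, on $E$,*

$$D(\lambda_{n_1}-\alpha)\le\hat D_{n_1}\le D(\lambda_{n_1}+\alpha).$$

*Proof.* Let $n_0$ be the first index with $\tau_{n_0}\ge\sqrt\eta$. Then $\tau_{n_0}\le2\sqrt\eta$. We treat the steps before $n_0$ directly and the later ones by Lemma 2.

*Early steps.* We always have $g_u\le\tau^2b^{|u|}$. Hence both $D_u$ and $\hat D_u$ are at most $\tau^2b^{|u|}/2$ at time $\tau$. For $\tau\le1$, both trajectories therefore satisfy the hypothesis of Lemma 3 at the root, with $\xi=Z$. For $\tau^2\le1/Q$, integration gives

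$$D_i(\log\tau)=\tfrac12\tau^2P_i\,e^{O(\tau^2Q)}.$$

For Euler's method, (13) gives $\sum_{n<n_0}(\tau_{n+1}-\tau_n)^2\le\eta\tau_{n_0}^2$. Therefore

$$\hat D_{n_0,i}=P_i\,e^{O(\eta Q)}\sum_{n<n_0}\tau_n(\tau_{n+1}-\tau_n)=\tfrac12\tau_{n_0}^2P_i\,e^{O(\eta Q)}.$$

Put $\rho=e^{\Gamma\eta}$ and $\alpha_0=C\eta(Q+\Gamma)$, with $C$ large. If $C_1$ is large enough, then $\eta\le\alpha_0\le1$, and the two displays imply

$$\rho D(\lambda_{n_0}-\alpha_0)\le\hat D_{n_0}\le D(\lambda_{n_0}+\alpha_0).$$

*Later steps.* For $n_0\le n<n_1$ we have $h_n\le\delta_n\le\eta$, and $\sum h_n\le2H$. Lemma 4 gives $D(\mu+\eta)\le\rho D(\mu)$ whenever $[\mu,\mu+\eta]\subset[-2H,2H]$.

Iterate both parts of Lemma 2. At step $n$, the upper clock gains $\delta_n-h_n\le\eta h_n$ relative to $\lambda_n$. The lower clock loses $h_n(1-1/\rho)\le\Gamma\eta h_n$. Both offsets thus stay below $\alpha_0+2H(\Gamma+1)\eta$, which is at most $\alpha\le1$ for large $C_1$. In particular, the lower clock stays in the range covered by Lemma 4. ∎

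### A.7 Geometric Grids: Proof of Theorem 2

Take $H=C_2(J+\log(1/\varepsilon))$ with $C_2$ large, and put

$$\eta=\frac{\varepsilon}{12H^{C_1}},\qquad \tau_n=\eta^{3/2}(1+\eta)^{n-1}\quad(n\ge1).$$

Let $M$ be the first index with $\tau_M^2\ge a^{-J}/\eta$. For large $C_2$, the hypotheses of Lemma 5 hold with $n_1=M$. Also $N\le CH/\eta$, which is the claimed step count.

Since $D$ is 1-Lipschitz, $|\hat D_M-D(\lambda_M)|\le\alpha=\varepsilon/12$ on $E$. We always have $1-g\le a^{-J}\tau^{-2}$ and $1/g\le1+a^{-J}\tau^{-2}$. Hence

$$|\log\hat g_M|\le\eta,\qquad \int_{\lambda_M}^\infty(1-D')\,d\lambda\le\eta.$$

Consequently, on $E$,

$$\left|\log\frac{\hat X}{X^\star}\right|=\left|\hat D_M-D(\lambda_M)+\log\hat g_M+\int_{\lambda_M}^\infty(1-D')\,d\lambda\right|\le\frac\varepsilon4.$$

Since $\Pr(E^c)\le e^{-cH^2}\le\varepsilon$, part 1 follows.

By (9), $|\hat X_v|\le|Z_v|/\tau_1\le e^{2H}|Z_v|$ for every $Z$. Also $\mathbb E(X_v^\star)^4\le3$. By Cauchy–Schwarz, $E^c$ contributes at most $e^{CH-cH^2}\le\varepsilon P_v/10$ to the second moment of either $\hat X_v$ or $X^\star_v$. Thus $|\mathbb E\hat X_v^2/P_v-1|\le\varepsilon$ for all $v$, and §2.3 gives part 2. ∎

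### A.8 Uniform Grids: Proof of Theorem 1

Constants may now also depend on $s$ and on the law of $W$. Let $N$ be large, and take $H=(\log N)^3$ and $\eta=H^{-C_1-1}$, so that $\alpha=1/H$. Call a quantity *negligible* if it is $O(e^{-cH^{3/2}})$. Negligible quantities are $o(P_v/H)$ for every $v$.

**Size-biasing.** Fix a node $v$ at level $j$, and drop the subscript $v$. Define

$$F(x)=\mathbb E\big[V\mathbf 1\{V>x\}\big]/P.$$

This is the probability that a sum of $j$ independent size-biased copies of $\log W$ exceeds $\log x$. For each fixed $C$, and uniformly over $x\in[N^{-2}H^{-C},N^{-2}H^C]$, we claim that

$$F(x)=\Phi\!\left(\frac{2\log N-\beta_*\log k}{\varsigma\sqrt j}\right)+O(\epsilon_N). \tag{14}$$

If $j>\log N/\log(1/a)$, this follows from the Berry–Esseen theorem, since $\log H/\sqrt j=O(\epsilon_N)$. For smaller $j$ we have $V\ge1/N>x$, so $F(x)=1$. The argument of $\Phi$ is then at least $c\sqrt{\log N}$, and (14) holds again.

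Write $F_0=F(N^{-2})$. It remains to show that $R_j=F_0+O(\epsilon_N)$.

**Tracking until the last steps.** On this grid,

$$\delta_n=\frac N{n(N-1-n)},\qquad \tau_{n+1}-\tau_n\le\frac{2(1+s\tau_n)^2}{sN}\qquad(n<M),$$

where the first formula requires $n\ge1$. Thus $A\le\frac12\sum\delta_n^2=O(1)$.

Let $n_1$ be the first index with $\tau_{n_1}\ge\eta N/(8s)$. The second formula gives (13), so Lemma 5 applies. Put

$$\lambda_-=\lambda_{n_1}-\alpha,\qquad \lambda_+=\lambda_M+A,\qquad \tau_\pm=e^{\lambda_\pm},\qquad \ell=\lambda_M-\lambda_{n_1}=O(\log H).$$

Both $\tau_-$ and $\tau_+$ are within a factor $H^C$ of $N$. Write $y=y_v(\lambda_-)$ and $g^-=D_v'(\lambda_-)$.

On $E$, the whole vector $\hat D_n$ is at least $D(\lambda_-)$ for every $n\ge n_1$. So Lemma 1 gives $\hat g_{n,v}\ge g^-$ for these $n$. Combining this with (9) and Lemma 5, we find that on $E$

$$e^{-\alpha}\,|y|\,g^-e^{-\ell(1-g^-)}\le|\hat X|\le e^{\alpha}|y|. \tag{15}$$

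Put $\theta=H/\tau_-$ and $\psi(x)=\mathbb E[\xi^2\mathbf 1\{|\xi|>x\}]$ for a standard normal $\xi$. Expectations along the exact flow can be computed under the joint law of $(V,\tau_-X+Z)$. Under that law, $y=\sqrt{1+U}\,\xi/\tau_-$ with $U=\tau_-^2V$, and $1-g^-=\mathbb E[(1+U)^{-1}\mid w]$.

The factor $\psi(H/\sqrt{1+U})$ is negligible when $U\le\sqrt H$, and is at least $1-H^{-2}$ when $U\ge H^4$. All contributions from $E^c$ below are negligible, by Cauchy–Schwarz and the bound $|\hat X|\le|Z|/\tau_1$.

**Lower bound.** The function $g^2e^{-2\ell(1-g)}$ is convex on $[0,1]$. It therefore lies above its tangent at $g=1$, which is $1-(2+2\ell)(1-g)$. Square (15) and restrict to $\{|y|>\theta\}$. Up to negligible terms,

$$\mathbb E\hat X^2\ge e^{-2\alpha}\,\tau_-^{-2}\,\mathbb E\!\left[(U-1-2\ell)\,\psi\!\left(\frac H{\sqrt{1+U}}\right)\right].$$

The integrand is negligible for $U\le\sqrt H$ and nonnegative for larger $U$. Keeping only $U>H^4$ gives

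$$R_j\ge F(H^4/\tau_-^2)-O(1/H)=F_0-O(\epsilon_N).$$

**Upper bound.** By (15), up to negligible terms,

$$\mathbb E\big[\hat X^2\mathbf 1\{|y|>\theta\}\big]\le e^{2\alpha}\,\tau_-^{-2}\,\mathbb E\!\left[(1+U)\,\psi\!\left(\frac H{\sqrt{1+U}}\right)\right]\le\big(1+O(H^{-1/2})\big)\,P\,F(\sqrt H/\tau_-^2).$$

By (14), this is $P\,(F_0+O(\epsilon_N))$.

On $\{|y|\le\theta\}$ we use (10) instead. Magnitudes of $y(\lambda)$ are nonincreasing, so $y^+=y_v(\lambda_+)$ also satisfies $|y^+|\le\theta$.

Work under the joint law of $(V,\tau_+X+Z)$. There $G^2(y^+)^2=VG\xi^2$ and $G\le\min(1,\tau_+^2V)$. Moreover $|y^+|\le\theta$ forces $\xi^2\le\theta^2/V$. Conditional Jensen's inequality gives

$$\mathbb E\big[\hat X^2\mathbf 1\{|y|\le\theta\}\big]\le e^{2A}\,\mathbb E\big[G^2(y^+)^2\mathbf 1\{|y^+|\le\theta\}\big]\le e^{2A}\,\mathbb E\big[V\min(1,\ \tau_+^2V,\ \theta^2/V)\big].$$

The minimum is at most $1/H$ unless $1/(H\tau_+^2)<V\le H\theta^2$. By (14), the right side is therefore at most

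$$e^{2A}P\left(\frac1H+F\!\left(\frac1{H\tau_+^2}\right)-F(H\theta^2)\right)=O(\epsilon_NP).$$

The lower and upper bounds give $R_j=F_0+O(\epsilon_N)$, and (14) gives (6).

Finally, the argument of $\Phi$ in (6) decreases with $j$, and it is $O(1)$ exactly when $\beta_*\log k=2\log N+O(\sqrt{\log N})$. Since $\beta_*>1$, these levels belong to the tree when $J\ge2\log_2N$. This proves (7). ∎
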